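\documentclass[11pt]{amsart}

\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\K}{\mathbb{K}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\renewcommand{\epsilon}{\varepsilon}
\renewcommand{\Re}{\operatorname{Re}}
\DeclareMathOperator{\tr}{tr}
\newcommand{\St}{\mathrm{St}}
\newcommand{\diff}{\mathop{}\!\mathrm{d}}
\newcommand{\ket}[1]{\lvert #1\rangle}
\newcommand{\injnorm}[1]{\lVert #1\rVert_{\mathrm{inj}}}
\newcommand{\hs}[1]{\lVert #1\rVert_{2}}

\title[A short proof of the injective norm bounds for fermionic states]
{A short proof of the upper bounds on the injective norm of Gaussian
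skew-symmetric tensors and their fermionic states}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Dartois and Radpay bounded from above the injective norm of real and complex
skew-symmetric Gaussian tensors of order $p$ in dimension $d\to\infty$, for fixed
$p$ and for $p=\lfloor\alpha d\rfloor$ with $0<\alpha<1$. We reprove their
theorem, with the same constants and exponential speed, without the Kac--Rice
formula and without any spectral theory of random matrices. For fixed $p\ge2$ we
compare the tensor with a linear Gaussian process. Over $\R$ this is Slepian's
inequality, and over $\C$ it takes one further Gaussian integration by parts. For
$p=\lfloor\alpha d\rfloor$ we bound a single moment by Jensen's inequality. We
correct the printed statement in two places: an inverted fraction in the
definition of a constant, and a rounding of $\alpha d$ without which the
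double-scaling bound for normalized states is false.
\end{abstract}

\maketitle

\section{Introduction and main results}

\noindent{\bf Setup:}
Let $\K$ be $\R$ or $\C$, and let $b=\dim_\R\K$. A standard Gaussian in $\K$ is a
centered Gaussian $\xi$ with $\E|\xi|^2=1$, rotation invariant if $\K=\C$.
Throughout, $T\in\bigwedge^p\K^d$ is the skew-symmetric tensor whose entries
$T_I$, for $I=\{i_1<\dots<i_p\}$, are independent standard Gaussians. If
$X\in\K^{d\times p}$ has columns $x_1,\dots,x_p$, and $X_I$ consists of its rows
indexed by $I$, we write
\[
T(X):=\langle T,x_1\wedge\dots\wedge x_p\rangle=\sum_I\overline{T_I}\,\det X_I .
\]
Let $\St=\{X\in\K^{d\times p}:X^*X=I_p\}$ be the set of orthonormal frames. The
injective norm, the Hilbert--Schmidt norm and the fermionic state of $T$ are
\[
\injnorm{T}=\max_{X\in\St}|T(X)|,\qquad
\hs{T}^2=p!\sum_I|T_I|^2,\qquad
\ket{\psi_f}=\frac{T}{\hs{T}},
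\]
so that $\injnorm{\ket{\psi_f}}=\injnorm{T}/\hs{T}$. These normalizations are
those of \cite[Section 2 and Appendix B]{DR25}.

\medskip
\noindent{\bf Motivations and main result:}
The geometric entanglement of $\ket{\psi_f}$ is $-2\log\injnorm{\ket{\psi_f}}$
\cite{WG03}. An upper bound on the injective norm therefore says that a typical
state of $p$ fermions is highly entangled. Dartois and Radpay \cite{DR25}
obtained such bounds when $p$ is fixed and when $p$ is proportional to $d$. The
purpose of this paper is to give an elementary proof of them.

The thresholds are expressed through
$\Omega(x)=\frac1{2\pi}\int_{-2}^2\log|x-s|\sqrt{4-s^2}\diff s$. For $p\ge2$,
let $E_0(p)$ be the largest zero of
\begin{equation}\label{eq:Sigma}
\Sigma_p(u)=\frac{1+\log(p-1)}2-\frac{u^2}2
+\Omega\Bigl(u\sqrt{\tfrac p{p-1}}\Bigr).
\end{equation}
For $\alpha\in(0,1)$ and large $d$, let $\gamma_\alpha(d)$ be the largest
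solution $\gamma$ of
\begin{equation}\label{eq:gamma}
\tfrac12\log d+\beta(\alpha)+\Omega(\gamma)-\tfrac12\gamma^2=0,
\end{equation}
where
\[
\beta(\alpha)=\frac34+\frac{\alpha\log\alpha}{4(1-\alpha)}
+\frac{(1-\alpha)\log(1-\alpha)}{4\alpha}+\frac12\log\bigl(\alpha(1-\alpha)\bigr).
\]
Finally, put $N=p(d-p)$ and
$c_d(a)=d^{-ad/2}e^{\frac12(a+(1-a)\log(1-a))d}$.

\begin{theorem}[{\cite[Theorem 1.2]{DR25}}, corrected as in
Remark \ref{rem:corrections}]\label{thm:main}
Let $T$ be the real or complex Gaussian tensor above, and let $\epsilon>0$. For
fixed $p\ge2$,
\begin{align}
&\limsup_{d\to\infty}\frac1N\log\P\left(\frac{\injnorm{T}}{\sqrt N}
>E_0(p)+\epsilon\right)<0,\label{eq:main1}\\
&\limsup_{d\to\infty}\frac1N\log\P\left(\frac{\injnorm{\ket{\psi_f}}}{\sqrt N}
>d^{-p/2}\bigl(E_0(p)+\epsilon\bigr)\right)<0.\label{eq:main2}
\end{align}
For fixed $\alpha\in(0,1)$ and $p=\lfloor\alpha d\rfloor$,
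\begin{align}
&\limsup_{d\to\infty}\frac1N\log\P\left(
\frac{\injnorm{T}}{\sqrt{d^2\alpha(1-\alpha)}}
>\gamma_\alpha(d)+\frac\epsilon{\sqrt{\log d}}\right)<0,\label{eq:main3}\\
&\limsup_{d\to\infty}\frac1N\log\P\left(
\frac{\injnorm{\ket{\psi_f}}}{\sqrt{d^2\alpha(1-\alpha)}}
>c_d(p/d)\bigl(\gamma_\alpha(d)+\epsilon\bigr)\right)<0.\label{eq:main4}
\end{align}
\end{theorem}

\begin{remark}\label{rem:corrections}
The statement printed in \cite{DR25} differs from this one in two places.

(a) There the argument of $\Omega$ in \eqref{eq:Sigma} reads $u\sqrt{(p-1)/p}$.
This is a misprint. Formula \eqref{eq:Sigma} is the one of \cite{ABAC13,DM24}, to
which \cite{DR25} refers, and it gives the values
$\sqrt p\,E_0(p)\approx2,\ 2.870,\ 3.588$ for $p=2,3,4$ listed in
\cite[Section 5]{DR25}.

(b) There \eqref{eq:main4} has $c_d(\alpha)$ in place of $c_d(p/d)$. The two agree
when $\alpha d$ is an integer. Otherwise they differ by a factor of order
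$d^{(\alpha d-p)/2}$, and Appendix \ref{app} shows that the printed version fails
for $\alpha=1/2$ and odd $d$.
\end{remark}

To our knowledge the only earlier proof is that of \cite{DR25}. Following
\cite{ABAC13,DM24}, it counts critical points on the Grassmannian with the
Kac--Rice formula. The resulting random determinant is estimated by means of the
determinant asymptotics of \cite{BABM22}, the local law of \cite{AEKN19} and the
norm bounds of \cite{BBvH23}. We need none of these. Our tools are Slepian's
inequality, Gaussian integration by parts, Jensen's inequality and a $\chi^2$ tail
bound.

For fixed $p$ we replace the covariance $\det(X^*Y)$ of $T(X)$ by its
linearization $\tr(X^*Y)-(p-1)$ at $X=Y$. Over $\R$ the linearization is the
smaller of the two, so Slepian's inequality reduces the problem to the length of
a Gaussian vector. Comparisons of this kind go back to Chevet and Gordon; see
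\cite{Gor85}. Stojnic \cite[Corollary 2 and Theorem 2]{Sto25} showed that, applied
to exponential moments, they produce exactly $\Sigma_p$ for real spherical spin
glasses. Lemma \ref{lem:chernoff} and Section \ref{sec:realfixed} carry his
argument over to frames.

Over $\C$ the two covariances are not ordered. The defect is quadratic in the
anti-Hermitian part of $X^*Y$, and the main point of this paper is that it costs
only a polynomial factor (Lemma \ref{lem:skew}). That overlap matrices are nearly
symmetric is known for vector spin glasses, where it is derived from the
Ghirlanda--Guerra identities; see \cite{Pan18} and
\cite[Proposition 5.2]{Mou20}. We read off the estimate we need from the classical
formula for the variance of a Gaussian divergence \cite[Section 1.3]{Nua06}. We
then insert it in an interpolation for a fractional power of a partition function,
as in Guerra's bound \cite{Gue03}. Gordon-type comparisons for matrix variables
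are also the subject of the recent preprints \cite{MG26,CG27}, which we do not use.

For $p=\lfloor\alpha d\rfloor$ we bound the maximum by a high moment. This idea
appears in \cite{Bar02}, and Dartois and McKenna \cite[Theorem 2.1]{DM26}
developed it for tensors without symmetry and for complex symmetric tensors.
Lemma \ref{lem:moment} is a skew-symmetric counterpart of their inequality, proved
for both fields by one conditional expectation.

\medskip
\noindent{\bf Organization:}
Section \ref{sec:prelim} contains a determinant inequality and two reductions, one
of which derives \eqref{eq:main2} and \eqref{eq:main4} from \eqref{eq:main1} and
\eqref{eq:main3}. The latter two bounds are proved over $\R$ in Section
\ref{sec:real} and over $\C$ in Section \ref{sec:complex}. The appendix justifies
Remark \ref{rem:corrections}(b) and is not needed for Theorem \ref{thm:main}.

\section{Preliminaries}\label{sec:prelim}

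\subsection{Two Gaussian processes and their covariances}
We view $\K^{d\times p}$ as a real Euclidean space of dimension $bpd$, with
$X\cdot Y=\Re\tr(X^*Y)$. Let $h$ be a standard Gaussian vector of this real space,
independent of $T$. Put $f(X)=\sqrt b\,\Re T(X)$. By the Cauchy--Binet formula,
\begin{equation}\label{eq:cov}
\E\,\overline{T(X)}T(Y)=\det(X^*Y),\qquad \E f(X)f(Y)=\Re\det(X^*Y).
\end{equation}
A column of a frame may be multiplied by any scalar of modulus one, and every
frame has $\hs{X}=\sqrt p$. Hence
\[
M:=\max_{X\in\St}f(X)=\sqrt b\,\injnorm{T},\qquad
\max_{X\in\St}h\cdot X\le\sqrt p\,\hs{h}.
\]
The next lemma will be applied to $A=X^*Y$ with $X,Y\in\St$.

\begin{lemma}\label{lem:det}
Let $A\in\C^{p\times p}$ have operator norm at most $1$, and let $W=(A-A^*)/2$.
\begin{enumerate}
\item[(a)] If $A$ is real or Hermitian, then $\tr A-\det A\le p-1$.
\item[(b)] In general, $\Re(\tr A-\det A)\le p-1+\frac p2\hs{W}^2$.
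\end{enumerate}
\end{lemma}

\begin{proof}
(a) For $s,t\in[-1,1]$ we have $1-st\le(1-s)+(1-t)$. By induction,
$1-\prod_jt_j\le\sum_j(1-t_j)$ for $t_j\in[-1,1]$. Take for the $t_j$ the real
eigenvalues of $A$, together with $|z|^2$ for each pair $z,\bar z$ of non-real
eigenvalues. Since $1-|z|^2\le(1-z)+(1-\bar z)$, we get $1-\det A\le p-\tr A$.

(b) Let $S=(A+A^*)/2$ and $\varphi(s)=\det(S+sW)$. For $|s|\le1$ the matrix $S+sW$
is a convex combination of $A$ and $A^*$, so its columns have length at most $1$.
Let $w_1,\dots,w_p$ be the columns of $W$. Differentiating column by column and
using Hadamard's inequality gives
$|\varphi''(s)|\le\sum_{i\ne j}\hs{w_i}\hs{w_j}\le p\hs{W}^2$. Therefore
\[
\Re\det A=\tfrac12\bigl(\varphi(1)+\varphi(-1)\bigr)\ge\det S-\tfrac p2\hs{W}^2 .
\]
Now use $\Re\tr A=\tr S$ and apply (a) to $S$.
\end{proof}

\subsection{The thresholds}
The semicircle law has Stieltjes transform $\Omega'(w+1/w)=1/w$ for $w>1$, and
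$\Omega(x)-\log x\to0$ as $x\to\infty$. Integration gives the familiar formula
\begin{equation}\label{eq:Omega}
\Omega(w+1/w)=\log w+\frac1{2w^2},\qquad w\ge1 .
\end{equation}
Equation \eqref{eq:gamma} forces $\gamma=\gamma_\alpha(d)$ to tend to infinity, so
\begin{equation}\label{eq:gamma2}
\tfrac12\log d+\beta(\alpha)+\log\gamma-\tfrac12\gamma^2=o(1),
\qquad \gamma\sim\sqrt{\log d}.
\end{equation}
We use nothing else about $\gamma$. In particular $\beta(\alpha)$ may be replaced
in \eqref{eq:gamma} by any $\beta(\alpha)+o(1)$, which covers the finite-$d$
variant in \cite[Lemma 3.7]{DR25}.

\begin{lemma}\label{lem:chernoff}
Fix $p\ge2$. Suppose that there is a constant $C$, independent of $d$, such that
\begin{equation}\label{eq:laplace}
\E e^{mM}\le(1+m^2)^C\,e^{-(p-1)m^2/2}\;\E e^{\sqrt{p(1+m^2)}\,\hs{h}}
\qquad\text{for all }m>0 .
\end{equation}
Then for every $u>E_0(p)$,
\[
\limsup_{d\to\infty}\frac1{bN}\log\P\bigl(\injnorm{T}>u\sqrt N\bigr)
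\le\Sigma_p(u)<0 .
\]
In particular \eqref{eq:main1} holds.
\end{lemma}

\begin{proof}
Every $u\ge u_*:=2\sqrt{(p-1)/p}$ can be written as $u=(y+p-1)/\sqrt{py}$ with
$y\ge p-1$. Formula \eqref{eq:Omega} with $w^2=y/(p-1)$ gives
\begin{equation}\label{eq:Sigmay}
\Sigma_p(u)=\frac12\log y-\frac{(y-1)(y+p-1)}{2py}.
\end{equation}
Thus $\Sigma_p(u_*)=\frac12\log(p-1)-\frac{p-2}p$, which is nonnegative because
$\log x\ge2\frac{x-1}{x+1}$ for $x\ge1$. Since $\Sigma_p(u)\to-\infty$ as
$u\to\infty$, we have $E_0(p)\ge u_*$ and $\Sigma_p<0$ on $(E_0(p),\infty)$.

Fix $u>E_0(p)$, so that $y>1$. From
$a\hs{h}\le\frac{y}{2(y-1)}a^2+\frac{y-1}{2y}\hs{h}^2$ we get
\[
\log\E e^{a\hs{h}}\le\frac{y\,a^2}{2(y-1)}+\frac{bpd}2\log y .
\]
Put $v=\frac{py}{y-1}-(p-1)=\frac{y+p-1}{y-1}$. Markov's inequality and
\eqref{eq:laplace} give
\[
\log\P\bigl(M>u\sqrt{bN}\bigr)\le-mu\sqrt{bN}+\frac{vm^2}2+\frac{bpd}2\log y
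+O\bigl(\log(2+m)\bigr).
\]
Take $m=u\sqrt{bN}/v$ and divide by $bN$. As $pd/N\to1$, the right side tends to
$\frac12\log y-\frac{u^2}{2v}$, which is \eqref{eq:Sigmay}.
\end{proof}

\subsection{From tensors to states}

\begin{lemma}\label{lem:states}
Over either field, if \eqref{eq:main1} holds for all $\epsilon>0$ then so does
\eqref{eq:main2}. Likewise \eqref{eq:main3} implies \eqref{eq:main4}.
\end{lemma}

\begin{proof}
The variable $b\hs{T}^2/p!$ has the law $\chi^2_n$ with $n=b\binom dp$, and
$\P(\chi_n^2\le(1-\delta)n)\le e^{-n\delta^2/4}$ \cite[Lemma 1]{LM00}. Take
$\delta=1/\log d$. For large $d$ we have $n\ge\binom d2$ and $N=O(d)$ in the first
regime, and $n\ge\binom d3$ and $N=O(d^2)$ in the second. So
$n\delta^2/N\to\infty$, and for large $d$
\[
\hs{T}\ge(1-\delta)\sqrt{d!/(d-p)!}
\]
outside an event of probability at most $e^{-N}$, which we discard.

For fixed $p$ we have $d!/(d-p)!\sim d^p$. For large $d$, the event in
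\eqref{eq:main2} then implies the event in \eqref{eq:main1} with $\epsilon/2$. For
$p=\lfloor\alpha d\rfloor$ we use
\[
\log\frac{d!}{(d-p)!}\ge\int_{d-p}^d\log x\diff x=-2\log c_d(p/d).
\]
The event in \eqref{eq:main4} then implies
$\injnorm{T}/\sqrt{d^2\alpha(1-\alpha)}>(1-\delta)(\gamma+\epsilon)$. Since
$\delta\gamma\to0$ by \eqref{eq:gamma2}, this implies the event in
\eqref{eq:main3} for large $d$.
\end{proof}

\section{Real Case}\label{sec:real}

\subsection{Real, fixed \texorpdfstring{$p$, $d\to\infty$}{p, large d}}
\label{sec:realfixed}
We use Slepian's inequality \cite{Sle62} in the following form. Let $Z,Z'$ be
centered Gaussian processes with continuous paths on a compact metric space. If
they have the same variances and $\E Z_XZ_Y\ge\E Z'_XZ'_Y$ for all $X,Y$, then
$\P(\max Z>t)\le\P(\max Z'>t)$ for all $t\in\R$.

\begin{theorem}[Real, fixed $p$]\label{thm:realfixed}
For $\K=\R$ and $2\le p\le d$, inequality \eqref{eq:laplace} holds with $C=0$.
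Hence \eqref{eq:main1} and \eqref{eq:main2} hold over $\R$ for fixed $p\ge2$.
\end{theorem}

\begin{proof}
Let $\xi$ be a standard real Gaussian independent of $T$. On $\St$, the processes
\[
Z_X=f(X)+\sqrt{p-1}\,\xi,\qquad Z'_X=h\cdot X
\]
both have variance $p$. By \eqref{eq:cov} and Lemma \ref{lem:det}(a),
\[
\E Z_XZ_Y=\det(X^tY)+p-1\ge\tr(X^tY)=\E Z'_XZ'_Y .
\]
Slepian's inequality gives
$e^{(p-1)m^2/2}\,\E e^{mM}=\E e^{m\max Z}\le\E e^{m\sqrt p\,\hs{h}}$, which implies
\eqref{eq:laplace}. Lemmas \ref{lem:chernoff} and \ref{lem:states} finish the proof.
\end{proof}

\subsection{Real, double scaling}\label{sec:realdouble}
The argument here does not depend on the field, so we keep $\K$ and $b$ in the
notation. For an integer $k\ge1$ and a standard Gaussian vector $g\in\K^\ell$, let
\[
\mu_k(\ell):=\E\hs{g}^{2k}=\prod_{r=0}^{k-1}\Bigl(\ell+\frac{2r}b\Bigr).
\]

\begin{theorem}[Real, double scaling]\label{thm:realdouble}
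Let $\K=\R$, $\alpha\in(0,1)$, $p=\lfloor\alpha d\rfloor$ and $\epsilon>0$. Then the
$\limsup$ in \eqref{eq:main3} is at most $-\epsilon$, and \eqref{eq:main4} holds.
\end{theorem}

\begin{proof}
Let $\tau=\sqrt{d^2\alpha(1-\alpha)}\,(\gamma+\epsilon/\sqrt{\log d})$,
$k=\lfloor b\tau^2/2\rfloor$ and $\kappa=2k/b\le\tau^2$. By \eqref{eq:gamma2} and
$N=\alpha(1-\alpha)d^2+O(d)$,
\begin{equation}\label{eq:kappa}
\frac\kappa N=\gamma^2+2\epsilon+o(1),\qquad
\frac{\kappa+d}d\sim\alpha(1-\alpha)\,d\,\gamma^2 .
\end{equation}
Below, $(i,j)$ runs over the $N$ pairs with $1\le i\le d-p$ and $1\le j\le p$.
Markov's inequality and Lemma \ref{lem:moment} below give
\[
\P\bigl(\injnorm{T}>\tau\bigr)\le\frac{\mu_k(1)}{\kappa^k}
\prod_{i,j}\frac{\mu_k(i+j)}{\mu_k(i+j-1)} .
\]
Here $\mu_k(1)\le(2/b)^kk!\le ek\,(\kappa/e)^k$. Moreover, for $1\le\ell\le d$,
\[
\log\frac{\mu_k(\ell+1)}{\mu_k(\ell)}\le\sum_{r=0}^{k-1}\frac1{\ell+2r/b}
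\le\frac1\ell+\frac b2\log\frac{\kappa+d}\ell .
\]
Each value $\ell=i+j-1$ occurs at most $\ell$ times, so the terms $1/\ell$ add up to
at most $d=o(N)$. Hence
\begin{equation}\label{eq:markov}
\frac1{bN}\log\P\bigl(\injnorm{T}>\tau\bigr)\le-\frac\kappa{2N}
+\frac12\log\frac{\kappa+d}d-\frac1{2N}\sum_{i,j}\log\frac{i+j-1}d+o(1).
\end{equation}
The last sum is a Riemann sum. For $(x,y)$ in the cell
$(\frac{i-1}d,\frac id]\times(\frac{j-1}d,\frac jd]$ we have
$\frac{x+y}2\le\frac{i+j-1}d\le1$, so dominated convergence gives
\[
-\frac1{2N}\sum_{i,j}\log\frac{i+j-1}d\longrightarrow
-\int_0^\alpha\!\!\int_0^{1-\alpha}\frac{\log(x+y)}{2\alpha(1-\alpha)}\diff x\diff y
=\beta(\alpha)-\frac12\log\bigl(\alpha(1-\alpha)\bigr).
\]
To evaluate the integral, note that $\log s$ is the second derivative of
$\frac12s^2\log s-\frac34s^2$. By \eqref{eq:kappa} and then \eqref{eq:gamma2}, the
right side of \eqref{eq:markov} equals
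\[
-\tfrac12\gamma^2-\epsilon+\tfrac12\log d+\log\gamma+\beta(\alpha)+o(1)
=-\epsilon+o(1).
\]
So the $\limsup$ in \eqref{eq:main3} is at most $-b\epsilon$, and Lemma
\ref{lem:states} gives \eqref{eq:main4}.
\end{proof}

\begin{lemma}\label{lem:moment}
Over either field, for all integers $1\le p\le d$ and $k\ge1$,
\[
\E\injnorm{T}^{2k}\le\mu_k(1)\prod_{j=1}^p\frac{\mu_k(d-p+j)}{\mu_k(j)} .
\]
\end{lemma}

\begin{proof}
Fix $T$ and a frame $X$ with $|T(X)|=\injnorm{T}$. Let $G\in\K^{d\times p}$ have
independent standard Gaussian entries. Then $G_0=X^*G$ is a $p\times p$ standard
Gaussian matrix, and the columns of $G-XG_0$ are centered, independent of each
other and independent of $G_0$. Since $T(\cdot)$ is linear in each column,
\[
\E_G\bigl[T(G)\bigm|G_0\bigr]=T(XG_0)=T(X)\det G_0 .
\]
By Jensen's inequality, $\injnorm{T}^{2k}\,\E|\det G_0|^{2k}\le\E_G|T(G)|^{2k}$.
Now average over $T$. Given $G$, the variable $T(G)$ is Gaussian with variance
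$\det(G^*G)$ by \eqref{eq:cov}, so
\[
\E\injnorm{T}^{2k}\le\mu_k(1)\,\frac{\E\det(G^*G)^k}{\E\det(G_0^*G_0)^k}.
\]
By Gram--Schmidt, $\det(G^*G)$ is the product of the squared distances from each
column to the span of the previous ones. These distances are distributed as the
lengths of independent standard Gaussian vectors of dimensions $d,\dots,d-p+1$. So
the numerator is $\prod_j\mu_k(d-p+j)$, and likewise the denominator is
$\prod_j\mu_k(j)$.
\end{proof}

\section{Complex Case}\label{sec:complex}

\subsection{Complex, fixed \texorpdfstring{$p$, $d\to\infty$}{p, large d}}
The term $\hs{W}^2$ in Lemma \ref{lem:det}(b) rules out a direct use of Slepian's
inequality. We interpolate between the two processes and keep track of that term.
For a finite set $\mathcal X$, a function $H:\mathcal X\to\R$ and $\lambda\ge1$, put
\begin{equation}\label{eq:F}
F=F(H)=\Bigl(\sum_{x\in\mathcal X}e^{\lambda H(x)}\Bigr)^{1/\lambda},
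\qquad\pi(x)=\frac{e^{\lambda H(x)}}{F^\lambda}.
\end{equation}
Then $e^{\max H}\le F\le|\mathcal X|^{1/\lambda}e^{\max H}$. We write
$\langle\cdot\rangle_\pi$ for the average over independent samples from the
probability measure $\pi$. All derivatives of $F$ and $\sqrt F$ grow at most
exponentially, which justifies the integrations by parts below.

\begin{theorem}[Complex, fixed $p$]\label{thm:complexfixed}
For $\K=\C$ and $2\le p\le d$, inequality \eqref{eq:laplace} holds with $C=p^3/2$.
Hence \eqref{eq:main1} and \eqref{eq:main2} hold over $\C$ for fixed $p\ge2$.
\end{theorem}

\begin{proof}
Fix a finite set $\mathcal X\subset\St$ and $\lambda\ge1$. For $0\le t\le m^2$ let
\[
H_t(X)=\sqrt{m^2-t}\;f(X)+\sqrt{1+t}\;h\cdot X,\qquad\Phi(t)=\E F(H_t).
\]
The covariance of $H_t$ has $t$-derivative
$\Delta(X,Y)=\Re\bigl(\tr(X^*Y)-\det(X^*Y)\bigr)$, and $\Delta(X,X)=p-1$. Also
\[
\frac{\partial^2F}{\partial H(X)\,\partial H(Y)}
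=F\,\bigl(\lambda\pi(X)\mathbf 1_{X=Y}-(\lambda-1)\pi(X)\pi(Y)\bigr).
\]
Let $W=(X^*Y-Y^*X)/2$. For $0<t<m^2$, Gaussian integration by parts and Lemma
\ref{lem:det}(b) give
\begin{equation}\label{eq:interp}
2\Phi'(t)=\E\Bigl[F\bigl(\lambda(p-1)-(\lambda-1)\langle\Delta\rangle_\pi\bigr)\Bigr]
\ge(p-1)\Phi(t)-\frac{\lambda p}2\,\E\Bigl[F\bigl\langle\hs{W}^2\bigr\rangle_\pi\Bigr].
\end{equation}
Let $Q_1,\dots,Q_{p^2}$ be an orthonormal basis of the real space of anti-Hermitian
$p\times p$ matrices, and set $J_rY=YQ_r$. Then $X\cdot J_rY=-\Re\tr(Q_r^*W)$. Hence
each $J_r$ is an antisymmetric operator on the real space $\C^{d\times p}$, and
\[
\hs{W}^2=\sum_{r=1}^{p^2}(X\cdot J_rY)^2,\qquad\hs{J_rY}=1\quad(Y\in\St).
\]
Apply Lemma \ref{lem:skew} below to each $J_r$, conditionally on $T$ and with
$\sigma^2=1+t$. Then \eqref{eq:interp} becomes
\[
2\Phi'(t)\ge\Bigl(p-1-\frac{p^3}{1+t}\Bigr)\Phi(t),
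\qquad\text{so}\qquad
\Phi(0)\le(1+m^2)^{p^3/2}e^{-(p-1)m^2/2}\,\Phi(m^2).
\]
Evaluating $H_0$ at a maximizer of $f$ on $\mathcal X$ and using
$\E e^{h\cdot X}\ge1$ shows that $\Phi(0)\ge\E e^{m\max_{\mathcal X}f}$. At the other
end, $\Phi(m^2)\le|\mathcal X|^{1/\lambda}\,\E e^{\sqrt{p(1+m^2)}\,\hs{h}}$. Let
$\lambda\to\infty$, and then let $\mathcal X$ increase to a dense subset of $\St$.
Monotone convergence gives \eqref{eq:laplace}, and Lemmas \ref{lem:chernoff} and
\ref{lem:states} finish the proof.
\end{proof}

\begin{lemma}\label{lem:skew}
Let $\mathcal X\subset\R^n$ be finite, and let $J$ be a real antisymmetric matrix
with $\hs{Jx}\le1$ for all $x\in\mathcal X$. Let $h$ be a standard Gaussian vector in
$\R^n$, and let $H(x)=a(x)+\sigma\,h\cdot x$ with $a$ deterministic and $\sigma>0$.
Then for $\lambda\ge1$, with $F$ and $\pi$ as in \eqref{eq:F},
\[
\E\Bigl[F\bigl\langle(x\cdot Jy)^2\bigr\rangle_\pi\Bigr]
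\le\frac2{\lambda\sigma^2}\,\E F .
\]
\end{lemma}

\begin{proof}
For real symmetric matrices put $B(P,Q)=\tr(JPJ^tQ)$. Since
$B(xx^t,yy^t)=(x\cdot Jy)^2$, the bilinear form $B$ is symmetric, and it is
nonnegative on pairs of positive semidefinite matrices.

View $U=\sqrt F$ as a function of $h$. The vector field $V=J\nabla U$ has divergence
$\tr(J\nabla^2U)=0$. Apply the identity
$\E[h_ih_j\varphi]=\E[\delta_{ij}\varphi+\partial_i\partial_j\varphi]$ to
$\varphi=V_iV_j$ and sum over $i,j$. This gives
\begin{equation}\label{eq:div}
0\le\E(h\cdot V)^2=\E\hs{V}^2+\E\sum_{i,j}\partial_iV_j\,\partial_jV_i
=\E\hs{V}^2-\E B(\nabla^2U,\nabla^2U).
\end{equation}
Let $\bar x$ and $\Gamma$ be the mean and the covariance matrix of $\pi$, and let
$P=\bar x\bar x^t$. Then
\[
\nabla U=\frac\sigma2\,U\bar x,\qquad
\nabla^2U=\frac{\sigma^2}4\,U\,(2\lambda\Gamma+P).
\]
In particular $\hs{V}^2\le\sigma^2F/4$. By antisymmetry
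$B(P,P)=(\bar x\cdot J\bar x)^2=0$. Hence
\[
\bigl\langle(x\cdot Jy)^2\bigr\rangle_\pi=B(\Gamma+P,\Gamma+P)
=B(\Gamma,\Gamma)+2B(\Gamma,P),
\]
and, as $\lambda\ge1$,
\[
B(\nabla^2U,\nabla^2U)
=\frac{\lambda\sigma^4}8\,F\,\bigl(2\lambda B(\Gamma,\Gamma)+2B(\Gamma,P)\bigr)
\ge\frac{\lambda\sigma^4}8\,F\,\bigl\langle(x\cdot Jy)^2\bigr\rangle_\pi .
\]
Inserting this and the bound on $\hs{V}^2$ in \eqref{eq:div} proves the lemma.
\end{proof}

\subsection{Complex, double scaling}

\begin{theorem}[Complex, double scaling]\label{thm:complexdouble}
Let $\K=\C$, $\alpha\in(0,1)$, $p=\lfloor\alpha d\rfloor$ and $\epsilon>0$. Then the
$\limsup$ in \eqref{eq:main3} is at most $-2\epsilon$, and \eqref{eq:main4} holds.
\end{theorem}

\begin{proof}
The proofs in Section \ref{sec:realdouble} were written for both fields. Take $b=2$.
\end{proof}

Theorems \ref{thm:realfixed}, \ref{thm:realdouble}, \ref{thm:complexfixed} and
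\ref{thm:complexdouble} together prove Theorem \ref{thm:main}.

\appendix
\section{The rounding in the double-scaling prefactor}\label{app}

\begin{proposition}
Let $\alpha=1/2$, and replace $c_d(p/d)$ by $c_d(\alpha)$ in \eqref{eq:main4}. Over
either field, the probability in \eqref{eq:main4} then tends to $1$ along odd $d$.
\end{proposition}

\begin{proof}
We bound $\injnorm{T}$ from below by starting at $(e_1,\dots,e_p)$ and optimizing one
column at a time. Before step $j$ we have a frame
$(x_1,\dots,x_{j-1},e_j,\dots,e_p)$ that depends only on the entries $T_I$ with
$I\supseteq\{j,\dots,p\}$. Let $w_1,\dots,w_{d-p}$ be an orthonormal basis of its
orthogonal complement, chosen as a function of the frame. The values
$\xi_{ij}=T(x_1,\dots,x_{j-1},w_i,e_{j+1},\dots,e_p)$ involve only the entries with
$j\notin I\supseteq\{j+1,\dots,p\}$. By \eqref{eq:cov} they are independent standard
Gaussians, conditionally on the earlier steps. Replacing $e_j$ by the best unit
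vector $x_j$ in the span of $e_j,w_1,\dots,w_{d-p}$ increases $|T(\cdot)|^2$ by
$\sum_i|\xi_{ij}|^2$. After $p$ steps we find that
$\injnorm{T}^2\ge\sum_{i,j}|\xi_{ij}|^2\ge N/2$ with probability tending to $1$.

By Stirling's formula, $c_d(p/d)^2\,d!/(d-p)!$ is bounded. Also
$\hs{T}^2\le2\,d!/(d-p)!$ with probability tending to $1$. So for some constant $c>0$,
with probability tending to $1$,
\[
\frac{\injnorm{\ket{\psi_f}}}{\sqrt{d^2\alpha(1-\alpha)}}\ge c\,c_d(p/d).
\]
Finally $\partial_a\log c_d(a)=-\frac d2\log(d(1-a))$, and $\alpha-p/d=1/(2d)$ for odd
$d$. Hence $c_d(p/d)/c_d(\alpha)\sim(d/2)^{1/4}$, which grows faster than
$\gamma_\alpha(d)+\epsilon\sim\sqrt{\log d}$.
\end{proof}

\end{document}
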